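# Stability Annealing Selects the Implicit Bias of Adam: Sharp Rates on the Barrier Path and at Its Critical Endpoint

Claude

*Autonomous unpublished manuscript*

## Abstract

When the stability constant of a sign-like method decays as $e^{-\kappa S_t}$ in cumulative learning-rate time $S_t$, the rate $\kappa$ determines which separator is learned. Wang et al. (2026) proved this, with error $O(S_t^{-1/2})$, for memoryless smoothed-sign descent with exponential loss, square-summable steps, and $\kappa$ below the $\ell_\infty$ margin $\gamma_\infty$. We prove it for full-batch Adam and RMSProp, for exponential and logistic loss, and for all vanishing steps with $S_t\to\infty$. With small constant steps, the limiting direction lies on the same barrier path at an explicitly shifted index. For constant or nonincreasing square-summable steps, the error is $O(1/S_t)$ under strict complementarity and $\Theta(\log S_t/S_t)$ otherwise. For nonincreasing square-summable steps we also settle the critical rate $\kappa=\gamma_\infty$: the normalized iterates converge to a canonical center of the max-margin face, with error $\Theta(\log S_t/S_t)$. The proofs use a KL potential that carries the optimizer's memory, together with polyhedral error bounds.

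## 1 Introduction

On separable data, the classifier found by Adam depends on its stability constant. Without the constant, and with decaying steps, Adam maximizes the $\ell_\infty$ margin (Zhang, Zou, and Cao 2024). With a fixed positive constant it eventually maximizes the $\ell_2$ margin (Wang et al. 2022). An intermediate choice is to anneal the constant:

$$
w_{t+1}=w_t+\eta_td_t,\qquad d_t=\frac{-\hat m_t}{\sqrt{\hat v_t}+\epsilon_t},\qquad \epsilon_t=\epsilon_0e^{-\kappa S_t},\qquad S_t=\sum_{s<t}\eta_s. \tag{1}
$$

Here $\hat m_t,\hat v_t$ are Adam's moment estimates, and all operations are coordinatewise.

Wang, Cao, Song, Bi, and Yu (2026) analyzed the memoryless case of (1), where $\hat m_t=\nabla L(w_t)$ and $\sqrt{\hat v_t}=|\nabla L(w_t)|$. Their Theorem 1 assumes exponential loss, $0<\kappa<\gamma_\infty$, and small steps with $\sum_t\eta_t^2<\infty$. It shows that $w_t/S_t$ approaches a barrier minimizer $u_\kappa$ with error $O(S_t^{-1/2})$. They leave Adam, logistic loss, and the critical rate open, and their experiments did not support a transfer to Adam.

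We strengthen that theorem in four ways.

1. We prove the transfer. Adam and RMSProp select $u_\kappa$ under either loss whenever $\eta_t\to0$ and $S_t\to\infty$.
2. We allow small constant steps and compute the limit exactly. It is $\rho u_{\kappa/\rho}$ for an explicit memory factor $\rho$.
3. We find the sharp order of the error. Square-summability forces $S_t=O(\sqrt t)$, so the earlier bound decays no faster than $t^{-1/4}$. With constant steps, ours is $1/t$ or $(\log t)/t$, according to a condition on the data.
4. We prove convergence at $\kappa=\gamma_\infty$ and identify the limit, without assuming that the max-margin separator is unique.

## 2 Related Work and Problem Setup

Gradient descent on separable data converges in direction to the Euclidean max-margin separator. Its residual is bounded for almost all datasets, but can grow when a support vector has zero multiplier (Soudry et al. 2018). Our rate dichotomy is an analogue of this distinction. Ji and Telgarsky (2021) obtained fast rates by viewing gradient descent as mirror descent on example weights.

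For Adam with $\epsilon=0$, Zhang, Zou, and Cao (2024) prove convergence of the margin, which gives a limiting direction when the maximizer is unique. Gronich and Vardi (2026a,b) treat homogeneous models and the effect of the learning-rate schedule. Fan and Szepesvári (2026) quantify the passage from sign-like to gradient-like behavior for a small fixed $\epsilon$. The loss recursion in our Lemma 1 is a version of the moment-tracking arguments of Zhang, Zou, and Cao and of Fan and Szepesvári. These works do not concern the annealed limit.

The closest work is Wang et al. (2026), from which we take the barrier, the dual variables, the dual objective, and the one-step KL identity. Entropic mirror descent is known to behave differently near interior and boundary solutions (Azizian et al. 2021; Malitsky and Posch 2025), and deriving rates from error bounds is classical (Luo and Tseng 1993). Here we must also control Adam's memory, the accumulated primal error, and, at the critical rate, dual iterates that diverge.

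**Data and loss.** Let $Z$ have rows $z_i^\top$, where $z_1,\dots,z_n\in\mathbb R^d$ are the signed examples. We assume

$$
\gamma_\infty=\max_{\|u\|_\infty\le1}\min_i z_i^\top u>0,
$$

and write $U_\infty$ for the set of maximizers. The loss is $L(w)=\sum_ia_i\ell(z_i^\top w)$ with $a_i>0$, where $\ell(x)=e^{-x}$ or $\ell(x)=\log(1+e^{-x})$. Unmarked norms are Euclidean.

**Procedure.** Starting from $m_{-1}=v_{-1}=0$, set

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)\nabla L(w_t),\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\nabla L(w_t)^{\odot2}.
$$

In (1), the pair $(\hat m_t,\hat v_t)$ is either $(m_t,v_t)$ or the bias-corrected pair $\big(m_t/(1-\beta_1^{t+1}),\,v_t/(1-\beta_2^{t+1})\big)$.

**Dynamic assumptions.** Throughout, $w_0$ and $\epsilon_0>0$ are arbitrary, $\eta_t>0$, and $S_t\to\infty$. We assume either $\beta_1=\beta_2=0$, which is smoothed-sign descent, or $0\le\beta_1<\sqrt{\beta_2}<1$, which includes RMSProp and Adam's default parameters.

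A schedule is *$\bar\eta$-admissible* if $\limsup_t\eta_t<\bar\eta$ and, when $\beta_2>0$, the limit $\eta=\lim_t\eta_t$ exists. When $\beta_2=0$ we put $\eta=0$ by convention. Every vanishing schedule is $\bar\eta$-admissible for every $\bar\eta>0$.

## 3 Barrier Geometry up to the Critical Rate

### 3.1 Interior Path and Degeneracy

For a vector of any length, let $B(u)=\sum_j[-|u_j|-\log(1-|u_j|)]$, with value $+\infty$ outside the open unit cube. Its gradient is $u/(1-|u|)$. For $0<\kappa<\gamma_\infty$, define

$$
u_\kappa=\arg\min\{B(u):Zu\ge\kappa\mathbf 1\}.
$$

By Proposition 1 of Wang et al. (2026), the minimizer exists, is unique, and has margin exactly $\kappa$. It also has a multiplier $\mu\ge0$ with $\nabla B(u_\kappa)=Z^\top\mu$ and $\mu^\top(Zu_\kappa-\kappa\mathbf 1)=0$.

Call the index $\kappa$ *nondegenerate* if some multiplier is positive on every active constraint, that is, if strict complementarity holds. Otherwise call it *degenerate*. A single example makes every index nondegenerate. For $z_1=(1,0)$ and $z_2=(1,1)$ every index is degenerate, because $u_\kappa=(\kappa,0)$ makes both constraints active and forces $\mu_2=0$.

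### 3.2 Endpoint Geometry

Wang et al. show that $u_\kappa$ approaches the set $U_\infty$ as $\kappa\uparrow\gamma_\infty$. In fact the path ends at a single point. Let $A_\infty$ be the set of coordinates that are identically $1$ or identically $-1$ on $U_\infty$, and let $F_\infty$ be its complement.

**Proposition 1 (Barrier center).** The program

$$
u_{\rm c}=\arg\min\{B(u_{F_\infty}):u\in U_\infty\} \tag{2}
$$

has finite value and a unique solution. Moreover, $u_\kappa\to u_{\rm c}$ as $\kappa\uparrow\gamma_\infty$.

*Proof idea.* Translating $u_\kappa$ along the optimal face leaves the divergent terms of $B$ unchanged, so only the terms in $F_\infty$ need to be compared. This is the usual argument for the limit of a central path (McLinden 1980). Appendix B gives the details.

## 4 A KL Potential with Memory Gives the Path

Adam's moments remember gradients that were larger than the current one. The effect is measured by

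$$
c_1=\frac{1-\beta_1}{1-\beta_1e^{\kappa\eta}},\qquad c_2=\left(\frac{1-\beta_2}{1-\beta_2e^{2\kappa\eta}}\right)^{1/2},\qquad \rho=\frac{c_1}{c_2},\qquad \Gamma_t=\beta_2\sum_{s<t}\eta_s|\eta_s-\eta|.
$$

If the steps vanish or $\beta_2=0$, then $c_1=c_2=\rho=1$. If the steps are constant or $\beta_2=0$, then $\Gamma_t=0$.

**Theorem 1 (Convergence and sharp rates).** Let $0<\kappa<\gamma_\infty$. There is $\bar\eta>0$, depending only on $Z,\kappa,\beta_1,\beta_2$, such that the following holds for every $\bar\eta$-admissible schedule. The vector $u^*=\rho\,u_{\kappa/\rho}$ is well defined, and:

**(a)** The iterates (1) satisfy

$$
\frac{w_t}{S_t}\to u^*,\qquad d_t\to u^*,\qquad \frac{-\nabla L(w_t)}{\epsilon_t}\to\frac{\nabla B(u_{\kappa/\rho})}{c_2}.
$$

**(b)** Suppose that $\beta_2=0$ or that $\eta_t$ is nonincreasing. Then

$$
\left\|\frac{w_t}{S_t}-u^*\right\|=O\!\left(\frac{\log S_t+\Gamma_t}{S_t}\right). \tag{3}
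$$

If $\kappa/\rho$ is nondegenerate, $\log S_t$ can be replaced by $1$.

**(c)** Suppose in addition that $\Gamma_t$ is bounded.

- If $\kappa/\rho$ is nondegenerate, then $w_t-S_tu^*$ converges, and the error in (3) is $\Theta(1/S_t)$ for all but at most one value of $\epsilon_0$.
- If $\kappa/\rho$ is degenerate, the error is $\Theta(\log S_t/S_t)$.

Under the hypotheses of Theorem 1 of Wang et al., all three parts apply with $u^*=u_\kappa$ and $\Gamma_t=0$.

*Principal proof chain.* Define

$$
\lambda_{t,i}=\frac{a_ie^{-z_i^\top w_t}}{\epsilon_t},\qquad N_t=\|\lambda_t\|_1,\qquad q_t=Z^\top\lambda_t,\qquad h_t=\kappa\mathbf 1-Zd_t. \tag{4}
$$

For either loss, $\lambda_{t+1}=\lambda_t\odot\exp(\eta_th_t)$. A descent estimate gives an eventual bound on $N_t$ that does not depend on the initialization.

We then compare $d_t$ with the memoryless map

$$
\sigma(q)=\frac{c_1q}{1+c_2|q|}.
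$$

Up to a vanishing term, the difference is controlled by a discounted sum $E_t$ of squared increments of $q_t$. Adding $E_t$ to the KL distance between $\lambda_t$ and the multiplier set gives a potential $W_t$. For a suitable residual $R_t$ and a vanishing input $\zeta_t$,

$$
W_{t+1}\le W_t-c\eta_tR_t^2+C\eta_t\zeta_t^2,\qquad \|d_t-u^*\|\le C(R_t+\zeta_t).
$$

The discretization error is absorbed into the two last terms of the recursion, so square-summability is unnecessary.

A polyhedral error bound gives $W_t=O(R_t)$. Telescoping a regularized logarithm of $W_t$ then bounds $\sum_{s<t}\eta_sR_s$ directly, which avoids the square root lost in Jensen's inequality. In the nondegenerate case $W_t=O(R_t^2)$, and we telescope its square root instead. Appendices C and D contain the full proof.

## 5 The Critical Rate Selects the Barrier Center

At $\kappa=\gamma_\infty$, the barrier is infinite on the whole feasible set and the dual objective is unbounded. There is thus no dual optimizer to compare with, but the iterates still select one separator.

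**Theorem 2 (Critical annealing).** Let $\kappa=\gamma_\infty$, and let $\eta_t$ be nonincreasing with $\sum_t\eta_t^2<\infty$. Then the iterates (1) satisfy

$$
\left\|\frac{w_t}{S_t}-u_{\rm c}\right\|=\Theta\!\left(\frac{\log S_t}{S_t}\right),\qquad \frac{L(w_t)}{S_t\,\epsilon_t}\to|A_\infty|\ge1.
$$

*Principal proof chain.* We apply the KL potential to the coordinates in $F_\infty$ and treat the other coordinates as an input. The multiplier set is now unbounded, so we prove error bounds that are uniform over the whole positive orthant.

The input is of order $1/\min_{j\in A_\infty}|q_{t,j}|$. To control it, we show that the dual objective minus $E_t$ is nondecreasing up to a summable error. A first pass gives $|q_{t,j}|\ge S_t^{3/4}$ on $A_\infty$. Feeding this back through the KL potential improves it to $|q_{t,j}|\ge cS_t$, which gives the sharp rate. See Appendix E.

## 6 Adam Transfer and Memory Drift

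**Transfer.** Wang et al. tested whether the distance between Adam's direction and the smoothed-sign direction at the same iterate vanishes on average. For $0<\kappa<\gamma_\infty$ and $\eta_t\to0$, Theorem 1(a) shows that both directions tend to $u_\kappa$. The distance therefore vanishes even without averaging.

**Drift.** For a small constant step,

$$
\rho=1-\kappa\tau\eta+O(\eta^2),\qquad \tau=\frac{\beta_2}{1-\beta_2}-\frac{\beta_1}{1-\beta_1}.
$$

The same combination of momentum parameters appears in the backward error analysis of Cattaneo, Klusowski, and Shigida (2024). For $(\beta_1,\beta_2)=(0.9,0.999)$ we have $\tau=990$, which may explain why the transfer was not seen over finite horizons. The next example shows that the corresponding term $\Gamma_t$ in (3) cannot be reduced.

**Proposition 2 (Sharpness of the drift).** Take the single example $z=(1,2)$, exponential loss, $0<\kappa<3$, and $\beta_1\ne\beta_2$. If $\eta_t=(t+1)^{-\alpha}$ with $0<\alpha\le1/2$, then $\|w_t/S_t-u_\kappa\|=\Theta(\Gamma_t/S_t)$.

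The proof is in Appendix F.

## 7 Limitations and Conclusions

The results concern full-batch linear classification with $0<\kappa\le\gamma_\infty$. They do not cover faster annealing, large constant steps, or critical annealing without square-summability. The rates are sharp in their dependence on time, but their constants involve Hoffman constants of the data and are not made explicit.

In this range, the barrier path describes Adam itself. Memory changes the index of the limiting direction by a known factor, strict complementarity decides whether the error carries a logarithm, and critical annealing reaches the endpoint of the path.

## A. Conventions and Notation

**Cases and constants.** The *interior case* is the setting of Theorem 1, and the *critical case* is that of Theorem 2. In the critical case $\eta=0$ and $c_1=c_2=1$, and $\bar\eta$ may be taken arbitrarily small.

Estimates along the trajectory are asserted for all sufficiently large $t$. Positive constants $c,C$ may change from line to line, and never depend on $t$ or $\bar\eta$. In the interior case they depend only on $Z,\kappa,\beta_1,\beta_2$. In the critical case they may also depend on the run. Constants denoted by $H$, or hidden in $O(\cdot)$, may always depend on the run.

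**Proof tools.** We use three standard results.

- *Hoffman (1952).* For each matrix $M$ there is $H$ such that $\operatorname{dist}(x,\{x':Mx'\le y\})\le H\|(Mx-y)_+\|$ for all $x$ and all $y$ for which the set is nonempty. The constant does not depend on $y$.
- *Goldman and Tucker (1956).* A linear program with an optimal solution has a dual optimal solution that is positive exactly on the inequalities tight at every primal optimum.
- *KKT.* A minimizer of a differentiable function on an open set, subject to affine inequalities, has KKT multipliers. No strict feasibility is needed.

**Moment averages.** Put $\beta=\sqrt{\beta_2}$, $\theta=(1+\beta)/2$, and $G=\max_i\|z_i\|_1\ge\kappa$. For a real sequence $y=(y_0,\dots,y_t)$, let

$$
\mathsf M_1(y)=\sum_{k=0}^t\alpha_{1,k}y_k,\qquad \mathsf M_2(y)=\Big(\sum_{k=0}^t\alpha_{2,k}y_k^2\Big)^{1/2}.
$$

Here $\alpha_{l,k}=(1-\beta_l)\beta_l^k$, divided by $1-\beta_l^{t+1}$ under bias correction, and $0^0=1$. For $y_k=\partial_jL(w_{t-k})$, these averages equal $\hat m_{t,j}$ and $\sqrt{\hat v_{t,j}}$. Since $(1-\beta_l)\beta_l^k\le\alpha_{l,k}\le\beta_l^k$, the triangle inequality gives

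$$
|\mathsf M_l(y)-\mathsf M_l(y')|\le\sum_{k=0}^t\beta^k|y_k-y'_k|,\qquad l=1,2. \tag{5}
$$

Cauchy–Schwarz gives $\|d_t\|_\infty\le K$, where $K=[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}$, or $K=1$ if $\beta_2=0$.

**Choice of $\bar\eta$.** We require $\bar\eta\le1/2$, $2GK\bar\eta\le1$, and $\beta e^{2GK\bar\eta}\le\theta$. In the interior case we also require that, for every limiting step $\eta\le\bar\eta$,

$$
c_1,c_2\in[1,2],\qquad \kappa/\rho\le\kappa':=(\kappa+\gamma_\infty)/2.
$$

Lemmas 1 and 4 decrease $\bar\eta$ further. Because $\limsup\eta_t<\bar\eta$, all large $t$ satisfy

$$
S_t-S_{t-k}\le k\bar\eta\quad(0\le k\le t),\qquad \eta_t\|h_t\|_\infty\le1. \tag{6}
$$

**Schedule errors.** Set $\eta_s=1+\eta_0$ for $s<0$, and define

$$
\omega_t=\sum_{k\ge0}\theta^k|\eta_{t-k}-\eta|,\qquad
\xi_t=e^{-\kappa S_t/2}+\begin{cases}\beta_2\omega_t&\text{(interior)},\\ \omega_t&\text{(critical)}.\end{cases}
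$$

Then $\theta^t\le C\omega_t$, $\eta_t\le\eta+\omega_t\le C\bar\eta$, and $\xi_t\to0$.

Summing geometric series shows that on $y_k=e^{\kappa\eta k}x$ the two averages equal $c_1x$ and $c_2|x|$, up to an error $C\beta_2\theta^t|x|$. On the constant sequence $y_k=x$, they equal $x$ and $|x|$ up to the same error.

The steps are bounded, so sums $\sum_s\eta_sf(S_s)$ are comparable to integrals when $f$ is a power or a decaying exponential. Sums involving negative powers start at $s=1$.

If $\eta_t$ is nonincreasing with limit $\eta$, then $\omega_t$ is nonincreasing. Using $\eta_s\le\eta_{s-k}$,

$$
\sum_{s<t}\eta_s\omega_s\le\sum_{k\ge0}\theta^k\sum_{s=0}^{t-1}\eta_{s-k}(\eta_{s-k}-\eta)=O\Big(1+\sum_{s<t}\eta_s(\eta_s-\eta)\Big).
$$

Thus, under Theorem 1(b), $\xi_t$ is nonincreasing and $\sum_{s<t}\eta_s\xi_s=O(1+\Gamma_t)$. Under Theorem 1(c) or Theorem 2,

$$
\sum_t\eta_t\xi_t<\infty,\qquad S_t\xi_t\to0. \tag{7}
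$$

The second statement follows from $\xi_t(S_t-S_T)\le\sum_{s\ge T}\eta_s\xi_s$, by letting $t\to\infty$ and then $T\to\infty$.

## B. Static Barrier Geometry and Endpoint Proofs

**Proof of Proposition 1.** A relative interior point of $U_\infty$ strictly satisfies every constraint that is not tight on all of $U_\infty$. In particular, its coordinates in $F_\infty$ lie in $(-1,1)$, so (2) has finite value. Compactness and lower semicontinuity give a minimizer. It is unique because $B$ is strictly convex and the coordinates in $A_\infty$ are fixed.

Suppose $u_\kappa\to\bar u$ along a sequence $\kappa\uparrow\gamma_\infty$. Then $\bar u\in U_\infty$. Take $u'$ in the relative interior of $U_\infty$, and put $\tilde u_\kappa=u_\kappa+u'-\bar u$, so that $\tilde u_\kappa\to u'$.

If $z_i^\top u=\gamma_\infty$ throughout $U_\infty$, then $z_i^\top\tilde u_\kappa=z_i^\top u_\kappa\ge\kappa$. For every other $i$, $z_i^\top\tilde u_\kappa\to z_i^\top u'>\gamma_\infty$. Hence $\tilde u_\kappa$ is eventually feasible, and $B(u_\kappa)\le B(\tilde u_\kappa)$.

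The two vectors agree on $A_\infty$. Canceling those terms and passing to the limit gives $B(\bar u_{F_\infty})\le B(u'_{F_\infty})$. Letting $u'\to u_{\rm c}$ shows that $\bar u=u_{\rm c}$. ∎

**Common target.** We treat both cases with the following notation.

| Case | $u^*$ | $A$ | $F$ | $q^*\in\mathbb R^F$ | $\bar N_t$ |
|---|---|---|---|---|---|
| Interior | $\rho u_{\kappa/\rho}$ | $\emptyset$ | $\{1,\dots,d\}$ | $\nabla B(u_{\kappa/\rho})/c_2$ | $1$ |
| Critical | $u_{\rm c}$ | $A_\infty$ | $F_\infty$ | $\nabla B(u^*_F)$ | $S_t$ |

In both cases $\sigma(q^*)=u_F^*$. Write $Z_F,Z_A$ for column submatrices, and define

$$
b=Zu^*-\kappa\mathbf 1\ge0,\qquad \Lambda=\{\mu\ge0:\ Z_F^\top\mu=q^*,\ b^\top\mu=0\}.
$$

Up to the factor $1/c_2$, $\Lambda$ is the multiplier set of the program defining $u_{\kappa/\rho}$, or of (2) in the variables $u_F$. It is therefore nonempty. If $F$ is empty, all terms indexed by $F$ are omitted.

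We have $\|b\|+\|q^*\|\le C$. In the interior case this holds because $B(u_{\kappa/\rho})\le B(u_{\kappa'})$ keeps $u_{\kappa/\rho}$ in a fixed compact subset of the open cube. Finally,

$$
h_t=-b-Z(d_t-u^*),\qquad \lambda_{t,i}=\frac{a_i}{\epsilon_0}\exp\!\big(-b_iS_t-z_i^\top(w_t-S_tu^*)\big). \tag{8}
$$

## C. Dynamic Estimates

Write $L_t=L(w_t)$. All five lemmas apply in both cases.

**Lemma 1 (Dual mass).** $L_t/(\epsilon_tN_t)\to1$ and $N_t\le C\bar N_t$.

*Proof.* Let $g_t=\nabla L(w_t)$ and $P_t=\sum_ia_i|\ell'(z_i^\top w_t)|$. Testing $g_t$ against a point of $U_\infty$ gives $\|g_t\|_1\ge\gamma_\infty P_t$.

Both losses satisfy $0\le\ell''\le|\ell'|$, and hence $|\ell'(x+y)-\ell'(x)|\le(e^{|y|}-1)|\ell'(x)|$. By (6),

$$
\|g_{t-k}-g_t\|_1\le Ce^{GKk\bar\eta}(S_t-S_{t-k})P_t.
$$

Comparing with a constant sequence in (5) gives

$$
\|\hat m_t-g_t\|_1+\big\|\sqrt{\hat v_t}-|g_t|\big\|_1\le C\Big(\theta^t+\sum_{k=1}^t\theta^k\sum_{l=1}^k\eta_{t-l}\Big)P_t\le C(\eta+\omega_t)P_t.
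$$

Coordinatewise, (1) implies

$$
d_t|g_t|=-g_t+(g_t-\hat m_t)+d_t\big(|g_t|-\sqrt{\hat v_t}\big)-\epsilon_td_t.
$$

Multiplying by $\operatorname{sign}(g_t)$ and summing bounds $g_t^\top d_t$. The Taylor remainder of one step is at most $C\eta_t^2P_t$. Therefore

$$
L_{t+1}\le L_t-\eta_t\big[\gamma_\infty-C(\eta+\omega_t)\big]P_t+C\eta_t\epsilon_t. \tag{9}
$$

For small $\bar\eta$ the bracket is at least $\gamma_\infty/2$. Since $\sum\eta_t\epsilon_t<\infty$, the sequence $L_t$ converges and $\sum\eta_tP_t<\infty$. The inequalities $\ell/(1+\ell)\le|\ell'|\le\ell$ give

$$
\frac{L_t}{1+L_t/\min_ia_i}\le P_t\le L_t.
$$

As $\sum\eta_t=\infty$, it follows that $L_t\to0$ and $P_t=(1-O(L_t))L_t$. All margins diverge, so $L_t/(\epsilon_tN_t)\to1$.

Let $X_t=L_t/\epsilon_t$. In the interior case, choose $\bar\eta$ so that the bracket in (9) is at least $(\kappa'+\gamma_\infty)/2$. Then

$$
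X_{t+1}\le e^{-(\kappa'-\kappa)\eta_t}X_t+C\eta_t\le(1-c\eta_t)X_t+C\eta_t,
$$

so $\limsup X_t\le C/c$.

In the critical case the bracket tends to $\kappa$, and the same computation bounds $L_te^{\kappa S_t/2}$. Hence $\sum\eta_tL_t<\infty$. Now (9) gives

$$
X_{t+1}\le\exp\!\big(C\eta_t(\omega_t+L_t)\big)X_t+C\eta_t.
$$

The exponents are summable by (7), so $X_t=O(S_t)$. ∎

Define the direction error and the memory term by

$$
e_t=d_t-\sigma(q_t),\qquad E_0=0,\qquad E_{t+1}=\theta E_t+\|q_{t+1}-q_t\|^2.
$$

**Lemma 2 (Memory error).** For every coordinate $j$,

$$
|e_{t,j}|\le C\left(\frac{\sqrt{E_t}}{1+|q_{t,j}|}+\xi_t\right).
$$

*Proof.* Let $\delta_t=-\nabla L(w_t)/\epsilon_t-q_t$. Both losses satisfy $\big||\ell'(x)|-e^{-x}\big|\le e^{-2x}$. By Lemma 1, $\|\delta_t\|=O(\epsilon_tN_t^2)=O(e^{-3\kappa S_t/4})$.

The scaled moments $M=-\hat m_{t,j}/\epsilon_t$ and $Q=\sqrt{\hat v_{t,j}}/\epsilon_t$ are the two averages of

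$$
y_k=e^{\kappa(S_t-S_{t-k})}(q_{t-k,j}+\delta_{t-k,j}).
$$

Compare this sequence with $y_k'=e^{\kappa\eta k}q_{t,j}$. By (6), the right side of (5) is at most

$$
\sum_{k=1}^t\theta^k\|q_{t-k}-q_t\|
+O(e^{-3\kappa S_t/4})\sum_{k=0}^t\theta^k
+\kappa|q_{t,j}|\sum_{k=1}^t(\beta e^{\kappa\bar\eta})^k\sum_{l=1}^k|\eta_{t-l}-\eta|.
$$

The first term is at most $C\sum_{l=1}^t\theta^l\|q_{t-l+1}-q_{t-l}\|\le C\sqrt{E_t}$. The second is eventually below $e^{-\kappa S_t/2}$. The third is at most $C\beta_2\omega_t|q_{t,j}|$, since it vanishes when $\beta_2=0$. Using the averages of $y'$ from Appendix A,

$$
|M-c_1q_{t,j}|+\big|Q-c_2|q_{t,j}|\big|\le C\big(\sqrt{E_t}+(1+|q_{t,j}|)\xi_t\big).
$$

The identity $d_{t,j}(1+Q)=M$ can be written as

$$
(1+c_2|q_{t,j}|)e_{t,j}=(M-c_1q_{t,j})+d_{t,j}(c_2|q_{t,j}|-Q).
$$

Since $|d_{t,j}|\le K$, the claim follows. ∎

For $\mu\ge0$ and $\lambda>0$, let

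$$
\operatorname{KL}(\mu,\lambda)=\sum_i\Big[\mu_i\log\frac{\mu_i}{\lambda_i}-\mu_i+\lambda_i\Big].
$$

Each summand is nonnegative and at most $(\mu_i-\lambda_i)^2/\lambda_i$. Let $V(\lambda)=\min_{\mu\in\Lambda}\operatorname{KL}(\mu,\lambda)$. By coercivity and strict convexity, the minimum is attained at a unique point $\pi(\lambda)$.

**Lemma 3 (Uniform error bounds).** Put $\operatorname{res}(\lambda)=\|Z_F^\top\lambda-q^*\|_\infty+b^\top\lambda$. There is $H$ such that, for all $\lambda>0$,

$$
\|\lambda-\pi(\lambda)\|_1\le H\operatorname{res}(\lambda),\qquad \min\{V(\lambda),1\}\le H\operatorname{res}(\lambda).
$$

*Proof.* Hoffman's constant does not depend on right-hand sides. Hence one $H$ has the following property: whenever a coordinate box contains $\lambda$ and meets $\Lambda$, it contains some $\mu\in\Lambda$ with $\|\mu-\lambda\|_1\le H\operatorname{res}(\lambda)$.

First take the box with opposite corners $\lambda$ and $\pi(\lambda)$. Each KL summand decreases as $\mu_i$ moves toward $\lambda_i$. Every point of $\Lambda$ in this box is therefore a minimizer, and so equals $\pi(\lambda)$. This proves the first bound.

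The polyhedron $\Lambda$ is the convex hull of its vertices, say $J$ of them, plus a cone in the nonnegative orthant. Thus $\pi(\lambda)\ge\mu^0/J$ for some vertex $\mu^0$. There are finitely many vertices, so the first bound gives $\mu^0\le2J\lambda$ whenever $\operatorname{res}(\lambda)$ is below a fixed positive threshold.

In that case the box $[0,2J\lambda]$ meets $\Lambda$, and the resulting $\mu$ satisfies

$$
V(\lambda)\le\sum_i\frac{(\mu_i-\lambda_i)^2}{\lambda_i}\le2J\|\mu-\lambda\|_1\le2JH\operatorname{res}(\lambda).
$$

Above the threshold, the second bound holds after enlarging $H$. ∎

Now set $r_t=\|q_{t,F}-q^*\|_\infty$ and $\hat r_t=\min\{r_t,1\}$, and define

$$
R_t^2=r_t\hat r_t+b^\top\lambda_t+E_t,\qquad W_t=V(\lambda_t)+\frac{E_t}{\bar N_t},\qquad T_t=\sum_i\lambda_{t,i}h_{t,i}^2.
$$

By (6) and Cauchy–Schwarz,

$$
\|q_{t+1}-q_t\|\le C\eta_t\sqrt{N_tT_t}. \tag{10}
$$

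**Lemma 4 (Dissipation).** Let $\zeta_t\to0$ satisfy $\zeta_t\ge\xi_t+\|(d_t-u^*)_A\|_\infty$. Then

$$
\|d_t-u^*\|\le C(R_t+\zeta_t),\qquad W_{t+1}\le W_t-c\eta_tR_t^2+C\eta_t\zeta_t^2. \tag{11}
$$

*Proof.* The map $\sigma$ is bounded and Lipschitz, so $\|\sigma(q_{t,F})-u_F^*\|\le C\hat r_t$. Together with Lemma 2, this proves the first inequality. By (8) and Lemma 1,

$$
T_t\le C\big(b^\top\lambda_t+N_t\|d_t-u^*\|^2\big)\le C\bar N_t(R_t^2+\zeta_t^2). \tag{12}
$$

Put $\pi_t=\pi(\lambda_t)$. The multiplicative update gives

$$
\begin{aligned}
V(\lambda_{t+1})-V(\lambda_t)&\le\operatorname{KL}(\pi_t,\lambda_{t+1})-\operatorname{KL}(\pi_t,\lambda_t)\\
&=\eta_t(\lambda_t-\pi_t)^\top h_t+\sum_i\lambda_{t,i}\big(e^{\eta_th_{t,i}}-1-\eta_th_{t,i}\big).
\end{aligned}
$$

The last sum is at most $\eta_t^2T_t$. By (8),

$$
\begin{aligned}
(\lambda_t-\pi_t)^\top h_t={}&-b^\top\lambda_t-(q_{t,F}-q^*)^\top\big(\sigma(q_{t,F})-\sigma(q^*)\big)\\
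&-(q_{t,F}-q^*)^\top e_{t,F}-(\lambda_t-\pi_t)^\top Z_A(d_t-u^*)_A.
\end{aligned}
$$

We bound the last three terms in order.

- The scalar map $\sigma$ is increasing, and $\sigma'\ge c$ within distance one of each $q_j^*$. The first is therefore at most $-cr_t\hat r_t$.
- We have $|q_{t,j}-q_j^*|/(1+|q_{t,j}|)\le C\hat r_t$. By Lemma 2, the second is at most $C\hat r_t\sqrt{E_t}+Cr_t\zeta_t$.
- The third occurs only in the critical case. By Lemma 3, it is at most $C(r_t+b^\top\lambda_t)\zeta_t$.

Apply Young's inequality to $\hat r_t\sqrt{E_t}$, and to $r_t\zeta_t$ when $r_t\le1$. Since $\zeta_t\to0$, the negative terms absorb $C\zeta_tb^\top\lambda_t$, and also $Cr_t\zeta_t$ when $r_t>1$. Thus

$$
(\lambda_t-\pi_t)^\top h_t\le-cR_t^2+CE_t+C\zeta_t^2.
$$

Since $\bar N_t$ is nondecreasing, (10) and Lemma 1 give

$$
\frac{E_{t+1}}{\bar N_{t+1}}-\frac{E_t}{\bar N_t}\le-(1-\theta)\frac{E_t}{\bar N_t}+C\eta_t^2T_t.
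$$

In both cases $\eta_t\bar N_t\le\bar\eta$ eventually; in the critical case this follows from $\eta_t\le\xi_t$ and (7). Adding the estimates and using (12),

$$
W_{t+1}-W_t\le-(c-C\bar\eta)\eta_tR_t^2-(1-\theta-C\bar\eta)\frac{E_t}{\bar N_t}+C\eta_t\zeta_t^2.
$$

Taking $\bar\eta$ small proves (11). ∎

**Lemma 5 (Summation).** Under the hypotheses of Lemma 4:

1. $W_t\to0$.
2. If $\zeta_t$ is nonincreasing, then $\sum_{s<t}\eta_sR_s=O\big(\log S_t+\sum_{s<t}\eta_s\zeta_s\big)$.
3. If, in addition, $W_t=O(R_t^2)$, then $\log S_t$ can be replaced by $1$.
4. If $\zeta_t=O(1/S_t)$, then $W_t=O(1/S_t)$.

*Proof.* When $R_t<1$, each of $r_t$, $b^\top\lambda_t$, and $E_t$ is at most $R_t$. Lemma 3 therefore gives $\min\{W_t,1\}\le HR_t$ for some $H\ge1$.

(1) Fix $\delta\in(0,1)$. For large $t$, (11) decreases $W_t$ by at least $c\eta_t\delta^2/(2H^2)$ whenever $W_t\ge\delta$, and any increase is $o(1)$. Since $\sum\eta_t=\infty$, we get $\limsup W_t\le\delta$. Hence $W_t\to0$, and eventually $W_t\le HR_t$.

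(2) Put $y_t=\zeta_t+1/S_t$, which is nonincreasing. Concavity of the logarithm and the inequality $R^2/(R+y)\ge R-y$ give

$$
\log\frac{W_{t+1}+y_{t+1}}{W_t+y_t}\le\frac{W_{t+1}-W_t}{W_t+y_t}\le-\frac cH\eta_t(R_t-y_t)+C\eta_ty_t.
$$

Sum this inequality, using $W_t+y_t\ge1/S_t$ and $\sum_{s<t}\eta_s/S_s=O(\log S_t)$.

(3) Let $Y_t=(W_t+\zeta_t^2)^{1/2}$. After enlarging $H$, we have $\zeta_t\le Y_t\le H(R_t+\zeta_t)$. Hence

$$
Y_{t+1}-Y_t\le\frac{W_{t+1}-W_t}{2Y_t}\le-\frac c{2H}\eta_t(R_t-\zeta_t)+C\eta_t\zeta_t.
$$

Sum and use $Y_t\ge0$.

(4) Young's inequality gives $cR_t^2\ge cW_t^2/H^2\ge2W_t/S_t-O(S_t^{-2})$. Thus

$$
W_{t+1}\le(1-2\eta_t/S_t)W_t+O(\eta_t/S_t^2).
$$

Since $(1+x)^2(1-2x)\le1$ for $x\ge0$, we obtain $S_{t+1}^2W_{t+1}\le S_t^2W_t+O(\eta_t)$. Summation finishes the proof. ∎

## D. Proof of Theorem 1

Here $A=\emptyset$, so Lemmas 4 and 5 apply with $\zeta_t=\xi_t$. Write

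$$
x_t=w_t-S_tu^*=w_0+\sum_{s<t}\eta_s(d_s-u^*).
$$

**Convergence.** For every $\mu\in\Lambda$, (8) gives

$$
\operatorname{KL}(\mu,\lambda_{t+1})-\operatorname{KL}(\mu,\lambda_t)=N_{t+1}-N_t+\eta_tq^{*\top}(d_t-u^*).
$$

The right side does not depend on $\mu$. Hence $\pi(\lambda_t)=\pi$ is constant in $t$, and so is $\operatorname{KL}(\mu,\lambda_t)-V(\lambda_t)$ for each $\mu\in\Lambda$.

Lemma 5(1) now gives $\lambda_t\to\pi$ and $E_t\to0$. Thus $q_t\to q^*$, and Lemma 2 gives $d_t\to\sigma(q^*)=u^*$. Averaging yields $w_t/S_t\to u^*$. The gradient limit follows because $\delta_t\to0$ in the proof of Lemma 2. This proves (a).

**Upper bounds.** Under the hypotheses of (b), Lemma 5(2) and (11) give

$$
\sum_{s<t}\eta_s\|d_s-u^*\|=O(\log S_t+\Gamma_t),
$$

which implies (3).

In the nondegenerate case, choose $\mu\in\Lambda$ that is positive wherever $b_i=0$. Since $\operatorname{KL}(\mu,\lambda_t)$ is bounded, $\lambda_{t,i}$ stays away from zero on these indices. On the other indices $\pi_i=0$. By Lemma 3, and because $\operatorname{res}(\lambda_t)\to0$,

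$$
V(\lambda_t)\le\sum_{i:b_i=0}\frac{(\pi_i-\lambda_{t,i})^2}{\lambda_{t,i}}+\sum_{i:b_i>0}\lambda_{t,i}=O(r_t^2+b^\top\lambda_t)=O(R_t^2).
$$

So $W_t=O(R_t^2)$, and Lemma 5(3) gives

$$
\sum_{s<t}\eta_s\|d_s-u^*\|=O(1+\Gamma_t). \tag{13}
$$

This completes (b).

**Matching lower bounds.** Assume $\Gamma_t$ is bounded. In the nondegenerate case, (13) shows that $x_t$ converges. If its limit is zero, then (8) gives

$$
q^*=\frac1{\epsilon_0}\sum_{i:b_i=0}a_iz_i.
$$

Neither $b$ nor the nonzero vector $q^*$ depends on $\epsilon_0$. The equality can therefore hold for at most one $\epsilon_0$.

In the degenerate case, convexity of $\Lambda$ gives an index $i$ with $b_i=0$ and $\mu_i=0$ for all $\mu\in\Lambda$. By (7) and Lemma 5(4),

$$
\lambda_{t,i}\le V(\lambda_t)=O(1/S_t).
$$

Equation (8) turns this into $z_i^\top x_t\ge\log S_t-O(1)$. Together with (3), this proves (c). ∎

## E. Proof of Theorem 2

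The algorithm is equivariant under changes of sign of the features, so assume $u_j^*=1$ for $j\in A$. Put $\nu=|A|$.

Apply the Goldman–Tucker theorem to $\max\{g:Zu\ge g\mathbf 1,\ -\mathbf 1\le u\le\mathbf 1\}$. The multipliers of the margin constraints form a probability vector $p$ with

$$
b^\top p=0,\qquad Z_F^\top p=0,\qquad (Z^\top p)_j>0\quad(j\in A). \tag{14}
$$

Since $p^\top Zu^*=\gamma_\infty>0$, we have $\nu\ge1$.

By Lemma 1 and (7), $N_t=O(S_t)$ and $\eta_t\le\xi_t=o(1/S_t)$. Hence $\|q_{t+1}-q_t\|=O(\eta_tN_t)\to0$, and so $E_t\to0$. Lemma 2 and the multiplicative update now give

$$
(1+|q_{t,j}|)\,|e_{t,j}|\to0,\qquad N_{t+1}-N_t=\eta_t\lambda_t^\top h_t+O(\eta_t^2N_t). \tag{15}
$$

**Step 1: the corrected dual objective is almost monotone.** Let

$$
D(\lambda)=\kappa\mathbf 1^\top\lambda-\sum_j\Big[|(Z^\top\lambda)_j|-\log\big(1+|(Z^\top\lambda)_j|\big)\Big],\qquad \Psi_t=D(\lambda_t)-E_t.
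$$

Then $\nabla D(\lambda_t)=h_t+Ze_t$. Write $\Delta\lambda=\lambda_{t+1}-\lambda_t$ and $\Delta q=q_{t+1}-q_t$. Since $\sigma$ is $1$-Lipschitz,

$$
\Psi_{t+1}-\Psi_t\ge h_t^\top\Delta\lambda+e_t^\top\Delta q-\tfrac32\|\Delta q\|^2+(1-\theta)E_t.
$$

The first term is at least $(1-C\eta_t)\eta_tT_t$. Lemma 2, (10), and Young's inequality give

$$
|e_t^\top\Delta q|\le C(\sqrt{E_t}+\xi_t)\|\Delta q\|\le(1-\theta)E_t+C\eta_t^2N_tT_t+C\eta_t\xi_t(1+N_tT_t).
$$

Consequently,

$$
\Psi_{t+1}-\Psi_t\ge\big[1-C\xi_t(1+N_t)\big]\eta_tT_t-C\eta_t\xi_t. \tag{16}
$$

The bracket tends to one, the last term is summable, and $E_t$ is bounded. Thus $D(\lambda_t)\ge D(\lambda_s)-C$ for all large $s\le t$.

**Step 2: a first lower bound on the saturated coordinates.** Let $\Omega_t=\|q_t\|_1-\kappa N_t$, so that $D(\lambda_t)=-\Omega_t+\sum_j\log(1+|q_{t,j}|)$. Write $q^\pm$ for positive and negative parts. Since $\kappa N_t\le q_t^\top u^*$ and $\|u_F^*\|_\infty<1$,

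$$
\Omega_t\ge c\|q_{t,F}\|_1+2\sum_{j\in A}q_{t,j}^-\ge0.
$$

It follows that

$$
-\Omega_t+\sum_{j\in A}\log(1+q_{t,j}^+)\le D(\lambda_t)\le C+\sum_{j\in A}\log(1+q_{t,j}^+). \tag{17}
$$

We need two averaged estimates. First, $q^\top\sigma(q)\ge\|q\|_1-d$ and (15) give $N_{t+1}-N_t\le\eta_t(C-\Omega_t)$. Hence

$$
\sum_{s<t}\eta_s\Omega_s=O(S_t).
$$

Second, $1-\sigma(q)\ge1/(1+q^+)$ for scalar $q$, so (15) gives $1-d_{t,j}\ge1/\big(2(1+q_{t,j}^+)\big)$. By (8) and (14),

$$
\sum_{s<t}\eta_s\sum_{j\in A}(Z^\top p)_j(1-d_{s,j})=p^\top(\log\lambda_t-\log\lambda_0)\le\log N_t+O(1).
$$

Therefore

$$
\sum_{s<t}\eta_s\sum_{j\in A}\frac1{1+q_{s,j}^+}=O(\log S_t).
$$

The indices $s<t$ with $S_s\ge S_t/2$ have total step length at least $S_t/3$. Over these indices, the $\eta_s$-weighted average of

$$
\Omega_s+\frac{S_t}{\log S_t}\sum_{j\in A}\frac1{1+q_{s,j}^+}
$$

is thus at most $C$, and so is its value at some index $s$. At that index, (17) gives $D(\lambda_s)\ge\nu\log(S_t/\log S_t)-C$. Step 1 carries this bound to time $t$.

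Every $q_{t,j}$ is $O(S_t)$, so the upper bound in (17) forces

$$
q_{t,j}\ge\frac{cS_t}{(\log S_t)^\nu}\ge S_t^{3/4}\qquad(j\in A). \tag{18}
$$

**Step 3: linear growth.** By (15) and (18),

$$
|1-d_{t,j}|\le\frac2{1+q_{t,j}}\qquad(j\in A). \tag{19}
$$

Lemmas 4 and 5 therefore apply with $\zeta_t=3S_t^{-3/4}$. Summing (11) gives $\sum\eta_tR_t^2<\infty$, and Lemma 5(2) gives $\sum_{s<t}\eta_sR_s=O(S_t^{1/4})$.

Let $\chi_t=\lambda_t^\top h_t-\nu$. By (8),

$$
\chi_t=-b^\top\lambda_t-q_{t,F}^\top\big(\sigma(q_{t,F})-u_F^*\big)-\sum_{j\in A}\frac1{1+q_{t,j}}-q_t^\top e_t.
$$

The second term has size at most $C(1+r_t)\hat r_t$. Using Lemma 2 for the last term,

$$
|\chi_t|\le C\big(R_t+R_t^2+S_t^{-3/4}+\xi_tN_t\big).
$$

This implies

$$
\sum_{s<t}\eta_s|\chi_s|=o(S_t),\qquad \sum_t\frac{\eta_t|\chi_t|}{N_t}<\infty. \tag{20}
$$

The first statement uses $\xi_tN_t\to0$. The second uses (7) and $N_t\ge cS_t^{3/4}$, which follows from (18). In particular, the terms $\eta_tR_t/N_t$ contribute $O(2^{-k/2})$ on the block $2^k\le S_t<2^{k+1}$.

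By (15) and (20), $N_t/S_t\to\nu$. With Lemma 1, this proves the loss asymptotics.

Cauchy–Schwarz gives $T_t\ge(\lambda_t^\top h_t)^2/N_t\ge(\nu^2-2\nu|\chi_t|)/N_t$. Inserting this into (16),

$$
\Psi_{t+1}-\Psi_t\ge\frac{\nu^2\eta_t}{N_t}-C\eta_t\Big(\frac{|\chi_t|}{N_t}+\xi_t\Big).
$$

On the other hand, (15) gives

$$
\nu\log\frac{N_{t+1}}{N_t}\le\frac{\nu^2\eta_t}{N_t}+C\eta_t\Big(\frac{|\chi_t|}{N_t}+\xi_t\Big).
$$

The errors are summable, so $D(\lambda_t)\ge\Psi_t\ge\nu\log N_t-C\ge\nu\log S_t-C$. Using (17) and $q_{t,j}=O(S_t)$ once more, we obtain $q_{t,j}\ge cS_t$ for all $j\in A$.

**Step 4: the rate.** By (19), Lemmas 4 and 5 now apply with $\zeta_t=C/S_t$. Hence

$$
\|w_t-S_tu_{\rm c}\|\le\|w_0\|+\sum_{s<t}\eta_s\|d_s-u_{\rm c}\|=O(\log S_t).
$$

Conversely, for each large $t$ some index $i$ has $\lambda_{t,i}\ge N_t/n\ge cS_t$. Since $b_i\ge0$, (8) gives

$$
-z_i^\top(w_t-S_tu_{\rm c})\ge\log S_t-O(1).
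$$

This is the matching lower bound. ∎

## F. Proof of Proposition 2

The KKT condition gives $u_\kappa=\mu z/(1+\mu z)$ coordinatewise, for some scalar $\mu>0$. The function $\phi(u)=2/u_2-1/u_1$ is therefore smooth near $u_\kappa$, and $\phi(u_\kappa)=1$.

Let $f_l(t)$ be $\mathsf M_l$ applied to the sequence $(L_{t-k}/L_t)_{k\le t}$. Since $-\nabla L(w_t)=L_tz$,

$$
d_{t,j}=\frac{z_jL_tf_1(t)}{z_jL_tf_2(t)+\epsilon_t},\qquad\text{so}\qquad \phi(d_t)=\frac{f_2(t)}{f_1(t)}.
$$

Theorem 1(a) gives $z^\top d_t\to\kappa$. Hence, for fixed $k$,

$$
\log\frac{L_{t-k}}{L_t}=\sum_{s=t-k}^{t-1}\eta_sz^\top d_s=(k\kappa+o(1))\eta_t.
$$

Moreover, $\eta_{t-k}\le(k+1)\eta_t$ for all $k\le t$. With (6), this gives

$$
\alpha_{l,k}\big|(L_{t-k}/L_t)^l-1\big|\le Ck(k+1)\theta^k\eta_t,\qquad l=1,2.
$$

The weights sum to $1+O(\theta^t)$, so dominated convergence yields

$$
f_l(t)=1+\Big(\frac{\kappa\beta_l}{1-\beta_l}+o(1)\Big)\eta_t.
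$$

Linearizing $\phi$ at $u_\kappa$, we obtain

$$
\nabla\phi(u_\kappa)^\top(d_t-u_\kappa)=(\kappa\tau+o(1))\eta_t+o(\|d_t-u_\kappa\|).
$$

Multiply by $\eta_t$ and sum. Here $\sum\eta_t^2=\infty$, and the index $\kappa$ is nondegenerate, so (13) controls the last term. Therefore

$$
\nabla\phi(u_\kappa)^\top(w_t-S_tu_\kappa)=(\kappa\tau+o(1))\sum_{s<t}\eta_s^2.
$$

Since $\tau\ne0$ and $\Gamma_t=\beta_2\sum_{s<t}\eta_s^2$, this proves the lower bound. The upper bound is Theorem 1(b). ∎
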